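# A Tight Rate for Safe Linear Bandits with a Possibly Misspecified Feature Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly optimistic algorithm DOSLB attains regret $\tilde O(d\sqrt T)$ for safe linear bandits without assuming a safety margin. Its regret charges each round the larger of the reward shortfall and the constraint violation. We determine how far the factor $d$ can be lowered when the learner suspects, but does not know, that only the first $k$ features matter. Up to logarithmic factors, and in the worst case over domains, the answer is
$$\big(k+k^{1/4}\sqrt d\big)\sqrt T .$$

On every compact convex domain, one algorithm attains this rate for all $k$ at once. Conversely, for $k\le d^{2/3}$ and $T\ge d^2$, we construct a polytope with a known objective and one unknown constraint on which the rate is necessary in a strong sense. A learner that beats it by more than logarithmic factors when the $k$-feature model is correct must suffer *linear* regret on some instance where that model is misspecified. For $k>d^{2/3}$, the rate matches that of a learner who is told $k$.

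## 1 Introduction

In a safe linear bandit, a learner tries to maximise $\langle\theta^*,x\rangle$ over a known set $\mathcal K\subset\mathbb R^d$, subject to constraints $\langle a^i,x\rangle\le\alpha^i$. It sees $\theta^*$ and the $a^i$ only through noisy evaluations at the actions it plays. Chen, Gangrade and Saligrama [CGS22] measure performance by
$$\mathrm{Regret}_T=\sum_{t\le T}\max\Big(\langle\theta^*,x^*-x_t\rangle,\ \max_i\big(\langle a^i,x_t\rangle-\alpha^i\big)\Big),$$
where $x^*$ is the best safe action. Their algorithm DOSLB achieves $\tilde O(d\sqrt T)$ on every feasible instance [CGS22, Thm. 4.1]. This is optimal in the worst case, but it charges for every feature, including those that turn out to be irrelevant. We ask how much of that charge can be avoided.

**Drug Trial.** Suppose a cocktail has $d$ possible ingredients, listed from most to least likely to matter. Running DOSLB on the first $k$ gives regret $\tilde O(k\sqrt T)$ if the rest are inert. But an omitted ingredient may lower toxicity just enough to make a far better treatment safe. We want a method that benefits from the small model when it is right and remains sound when it is wrong.

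**Prior Works.** Later work on this regret has refined the bounds for polytopes [GCS24], given efficient sampling methods [GS25], and treated linear MDPs without strict feasibility [Zho26]. All of it takes the feature set as given. Without unknown constraints, model selection achieves $\mathrm{poly}(k,\log d,\log T)\sqrt T$, so the ambient dimension essentially disappears [PDGB20]. Adapting to an unknown level of misspecification is also possible there [LSW20]. We know of no earlier upper or lower bound on adapting to the dimension under the regret above. See §A for more.

**Proposed Algorithm.** We run the DOSLB program on confidence sets built from the smallest trial model that passes a goodness-of-fit test. The regret is $\tilde O((k+k^{1/4}\sqrt d)\sqrt T)$ without knowledge of $k$ (Theorem 4.1). This recovers the DOSLB bound at $k=d$ and improves it to $\tilde O(\sqrt{dT})$ for constant $k$.

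**Limit of Improvement.** The term $k^{1/4}\sqrt{dT}$ is necessary up to logarithms, even if misspecified instances are allowed regret $cT$ for a small constant $c$ (Theorem 5.5). Thus an unknown constraint forces a polynomial dependence on the ambient dimension. Ignoring logarithms, adaptation is free exactly when $k\ge d^{2/3}$.

**Technical Novelty.** Both bounds rest on showing that about $d\sqrt k/\eta^2$ samples are needed, and suffice, to rule out an omitted effect of size $\eta$. The intuition is as follows. An effect of size $\eta$ at one action may be only $\eta/\sqrt d$ at typical actions. A model with $k$ parameters can explain the values at about $k$ actions, so a test must pool more actions than that, and pooling costs a factor $\sqrt k$. The main difficulty is to prove that adaptive sampling cannot avoid this factor, although the polytope has very many vertices to choose from.

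## 2 Problem Setup

We write $c,C$ for positive absolute constants, which may change between lines.

**Setting** The learner knows the horizon $T$, the levels $\alpha^1,\dots,\alpha^U$, and a compact convex subset $\mathcal K$ of the unit ball of $\mathbb R^d$. The vectors $a^0:=\theta^*$ and $a^1,\dots,a^U$ are unknown. The program
$$y^*=\max\{\langle a^0,x\rangle: x\in\mathcal K,\ \langle a^i,x\rangle\le\alpha^i\ \ \forall i\ge1\}$$
is assumed feasible. An instance has *order $k$* if all of $a^0,\dots,a^U$ vanish outside the first $k$ coordinates. Every instance has order $d$.

**Play** In round $t$ the learner picks $x_t\in\mathcal K$ and observes $\langle a^i,x_t\rangle+\xi^i_t$ for $i=0,\dots,U$.

**Assumptions** As in [CGS22], $\|a^i\|\le1$, and each $\xi_t^i$ is centred and 1-sub-Gaussian given $x_t$ and the past. Our lower bounds use independent standard Gaussian noise. We do not require a unique optimum (see the remark in §5.3).

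**Regret** We have $\mathrm{Regret}_T=\sum_{t\le T}r(x_t)$, where
$$r(x)=\max\Big(y^*-\langle a^0,x\rangle,\ \max_{i\ge1}\big(\langle a^i,x\rangle-\alpha^i\big)\Big)\in[0,2].$$
For a fixed learner, domain and levels, $R_k$ denotes the supremum of $\mathbb E\,\mathrm{Regret}_T$ over instances of order $k$.

## 3 Method: Double Optimism with a Tested Model

### 3.1 Confidence Sets

Let $\mathcal Z\subset\mathbb R^d$ be compact. A *probe* at $z\in\mathcal Z$ returns each $\langle a^i,z\rangle$ with conditionally 1-sub-Gaussian noise. Let $\mathcal F_h$ be the space of linear functions of the first $h$ coordinates, viewed as functions on $\mathcal Z$.

The procedure $\mathrm{FIT}(\mathcal Z,\delta)$ sets $\Lambda=\lceil C_0\log(2d(U+1)/\delta)\rceil$ for a large constant $C_0$. It tries the orders $h=1,2,4,\dots,d$ in turn, as follows.

1. **Design.** Let $\nu$ be the average of the Kiefer–Wolfowitz designs for $\mathcal F_h$ and $\mathcal F_d$ (Fact B.1). Set $m=16h\Lambda$.
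2. **Sample.** For each power of two $q\in[1,64(1+2d/m)]$, draw $q\Lambda^2$ groups, each of $m$ independent points from $\nu$. Let $n_q=\lceil 2^{11}\Lambda d/(q\sqrt m)\rceil$. In each group, probe every point $n_q$ times, and then repeat this. For each $i$, the two passes give vectors of averages $Y',Y''\in\mathbb R^m$.
3. **Test.** For each group, let $P$ be the orthogonal projection onto the complement of the evaluations of $\mathcal F_h$ on that group. Reject $h$ if, for some group and some $i$,
$$\langle PY',PY''\rangle>2\Lambda\sqrt m/n_q .$$
4. **Fit.** If $h$ is not rejected, or if $h=d$, probe $512h^2\Lambda$ fresh points from $\nu$ once each. Return the least squares fits $\hat a^i$ in $\mathcal F_h$.

**Lemma 3.1.** *On any instance of order $k$, with probability at least $1-\delta$, FIT uses at most $C\Lambda^5(k^2+d\sqrt k)$ probes and*
$$|\langle\hat a^i-a^i,z\rangle|\le1\qquad\text{for all } z\in\mathcal Z \text{ and all } i.$$

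Since every instance has order $d$, the accuracy guarantee is unconditional. Only the cost depends on $k$.

### 3.2 The Algorithm

The algorithm maintains a *price* $p(x)$ that bounds the regret of playing $x$. It learns each action to an accuracy proportional to its price.

**Algorithm 1.** Set $\rho=T^{-1/2}$, $J=\lceil\log_2(48T)\rceil+1$ and $p_0\equiv2$. For stages $j=1,\dots,J$:

1. Run $\mathrm{FIT}(\mathcal Z_j,\delta/J)$ on $\mathcal Z_j=\{30x/p_{j-1}(x):x\in\mathcal K\}$. To probe $30x/p_{j-1}(x)$, play $x$ for $\lceil900/p_{j-1}(x)^2\rceil$ rounds and multiply the average feedback by $30/p_{j-1}(x)$.
2. Define the width $w_j(x)=\sup\{\langle v,x\rangle:|\langle v,z\rangle|\le1\ \forall z\in\mathcal Z_j\}$. Let $\bar x_j$ solve the DOSLB program
$$\bar y_j=\max\{\langle\hat a^0,x\rangle+w_j(x):x\in\mathcal K,\ \langle\hat a^i,x\rangle-w_j(x)\le\alpha^i\ \ \forall i\ge1\}.$$
3. If $2w_j(\bar x_j)\le\rho$, *commit* to $\bar x_j$ for all remaining rounds. Otherwise let $p_j(x)$ be the following quantity, clipped to $[\rho,2]$:
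$$w_j(x)+\max\Big(\bar y_j-\langle\hat a^0,x\rangle,\ \max_{i\ge1}\big(\langle\hat a^i,x\rangle-\alpha^i\big)\Big).$$

Play stops at round $T$. If a program is infeasible, or if no stage commits, the remaining actions are arbitrary.

## 4 Regret Bounds for General Convex Domains

**Theorem 4.1.** *On every instance of order $k$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\le C\big(k+k^{1/4}\sqrt d\big)\sqrt T\,\log^3\frac{2dT(U+1)}{\delta}.$$

Each probe contributes $O(1)$ to $\sum_t r(x_t)^2$, and Lemma 3.1 counts the probes in a stage. It remains to bound the number of stages, which is where convexity of $\mathcal K$ is used.

**Lemma 4.2.** *If every call to FIT is accurate, then $r\le p_j$ for every price computed, and the algorithm commits by stage $J$ unless the horizon ends first.*

The proofs are in §C.

## 5 Lower Bounds for Polytopal Domains

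### 5.1 A Family of Programs

Given unit vectors $u_j\in\mathbb R^{k-1}$ and $z_j\in\mathbb R^{d-k}$ for $j\le N$, and a number $\eta\in(0,1/5]$, set
$$\mathcal K=\mathrm{conv}\big(\{0\}\cup\{\tfrac12(1,u_j,z_j)\}_{j\le N}\big),\qquad\theta^*=e_1,\qquad a=(\eta/2,\,b,\,\gamma),\qquad\alpha=\eta/32 .$$
When $k=1$, the entries $u_j$ and $b$ are absent. There is one unknown constraint, $\langle a,x\rangle\le\alpha$, and the origin is strictly safe. We single out two kinds of constraint vector, both of norm at most 1.

- The vector $a$ is *null* if $\|b\|\le\eta/4$ and $\gamma=0$. The instance then has order $k$, and all highly rewarding actions are slightly unsafe.
- The vector $a$ is *planted* if $\|b\|\le\eta/4$, $\|\gamma\|\le4\eta$, and $\langle\gamma,z_j\rangle\le-\eta$ for some $j$. Vertex $j$ is then safe.

Let $R_{\rm null}$ and $R_{\rm pl}$ be a learner's worst expected regret over these two classes.

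**Lemma 5.1.** *Take two priors on $a$, giving mass at least $1-\delta_0$ to null and to planted vectors respectively. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of the history. Then*
$$\frac{32R_{\rm null}}{\eta T}+\frac{4R_{\rm pl}}{T}\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-2\delta_0 .$$

The two denominators differ by a factor of $\eta$, because a change of size $\eta$ in the constraint moves the optimal value by a constant. A change of size $\eta$ in the objective could not do this.

Taking the $z_j$ to be coordinate vectors already forces a dependence on $d$.

**Proposition 5.2.** *For $2\le d\le T$, there is such a family with $k=1$ on which every learner satisfies*
$$\frac{160R_{\rm null}}{\sqrt{(d-1)T}}+\frac{4R_{\rm pl}}T\ge0.95 .$$

**Corollary 5.3.** *Let $\sqrt T\le R\le T/500$. In a suitable dimension, there is an instance of order 1 with the following property. Any learner with expected regret at most $R$ on it has expected regret at least $T/10$ on another instance that has the same rewards, and whose risks differ by at most $33R/T$ at every action.*

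### 5.2 Hiding the Omitted Effect

For larger $k$, the unknown $b$ can mask $\gamma$. The next lemma is the main technical result.

**Lemma 5.4.** *There is an absolute constant $c_1>0$ for which the following holds. Let $d\ge2$, $k\le d^{2/3}$ and $T\ge d^2$. Suppose that $\kappa:=c_1\sqrt k/\log^3T$ is at least $\log T$, and let $\eta=\frac12\sqrt{\kappa d/T}$. Then $\eta\le1/5$, and there are vectors $(u_j,z_j)$ and priors as in Lemma 5.1, with $\delta_0=0.1$, such that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ for every learner.*

### 5.3 Results

**Theorem 5.5.** *Let $d\ge2$, $1\le k\le d^{2/3}$ and $T\ge d^2$. There is a polytope with one unknown constraint on which every learner satisfies*
$$\frac{R_k\log^2T}{k^{1/4}\sqrt{dT}}+\frac{R_d}{T}\ge c .$$
*This holds even if the objective is known and the learner is tuned to this value of $k$.*

**Corollary 5.6.** *Let $d\ge2$, $1\le k\le d$ and $T\ge d^2$. There is a convex domain on which every learner with $R_d\le cT$ has*
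$$R_k\ge c\,\big(k+k^{1/4}\sqrt d\big)\sqrt T/\log^2T .$$

Theorem 4.1 with $\delta=1/T$ matches this for every $k$, up to logarithmic factors. The proofs are in §D.

**Remark** The lower bounds do not rely on ties between optimal actions. An arbitrarily small generic perturbation of the common objective makes the optimum almost surely unique under both priors. It changes the regrets by an arbitrarily small amount and leaves the total variation bounds intact.

## 6 Discussion

For nested models, the factor $d$ in the DOSLB bound can be replaced by $k+k^{1/4}\sqrt d$. On a worst-case domain, any polynomial improvement on this either is impossible or forfeits sublinear regret.

Some questions remain. The hard instances have a safety margin of order $\eta$, and we have not determined the rate under a constant margin. Algorithm 1, like DOSLB, solves non-convex programs, and we make no claim of computational efficiency. The logarithmic factors have not been optimised.

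## A Related Work and Sources of the Techniques

The closest lower bounds are the Pareto frontiers of [Lat15; ZN22] for unconstrained bandits. There, lowering the regret on a favoured class raises it gradually elsewhere. Proposition 5.2 uses the same type of change of measure, but the constraint turns the gradual trade-off into a jump to linear regret.

Testing a small model before trusting it is the classical route to adaptive confidence sets [Bar04; RV06]. Quadratic statistics are used for bandit model selection in [FKL19]. The sweep over $q$ in FIT is Levin's work investment strategy [Gol17]. The stage count adapts the analysis of level-set methods [LNN95; ABDFR19].

Nearly orthogonal actions appear in the misspecification lower bounds of [DKWY20; LSW20]. Our proof of Lemma 5.4 also uses recursive residuals [BDE75], soft covering [HV93], and the Rademacher–Menshov dyadic decomposition. To our knowledge, the $d\sqrt k$ rate for adaptively designed tests is new.

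## B Preliminaries

**Fact B.1** [KW60]. Let $\mathcal F$ be a space of continuous functions on a compact set, of dimension at most $h$. There is a finitely supported probability measure $\nu$ with $\sup f^2\le h\,\mathbb E_\nu f^2$ for all $f\in\mathcal F$.

**Fact B.2** [Tro12]. Let $\phi_1,\dots,\phi_m$ be i.i.d. vectors of dimension at most $h$, with $\mathbb E\phi\phi^\top=I$ and $\|\phi\|^2\le2h$. Then $\sum_l\phi_l\phi_l^\top\succeq\frac m2I$ except with probability $he^{-m/(16h)}$.

**Fact B.3** [Ver18, §8.3]. Let $\hat\pi$ be the empirical measure of $N$ independent draws from $\pi$. Over a class of sets of VC dimension $V$, we have $\mathbb E\sup_A|\hat\pi(A)-\pi(A)|\le C\sqrt{V/N}$. The positivity sets of a $V$-dimensional space of functions have VC dimension at most $V$.

**Fact B.4** (method of mixtures, cf. [APS11]). Let $M_1,\dots,M_F$ be terminal values of martingales started at zero, with conditionally Gaussian increments and predictable variations $v_l\le\epsilon^2$. For $n\ge1$ and $v_0=\epsilon^2/n^2$,
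$$\mathbb E\max_l\frac{M_l^2}{v_l+v_0}\le2\log(2nF).$$

*Proof.* Integrate $\mathbb Ee^{sM_l-s^2v_l/2}=1$ over $s\sim N(0,1/v_0)$. This gives $\mathbb E\exp\big(M_l^2/(2(v_l+v_0))\big)\le\sqrt{1+n^2}\le2n$. Sum over $l$ and apply Jensen's inequality. ∎

## C Proofs of Upper Bounds

### C.1 Proof of Theorem 4.1

A simulated probe has conditionally 1-sub-Gaussian noise. So, with probability at least $1-\delta$, the conclusions of Lemma 3.1 hold for all of the at most $J$ calls. We work on this event.

By Lemma 4.2, a probe at an action of price $p$ contributes at most $p^2\lceil900/p^2\rceil\le904$ to $\sum_tr(x_t)^2$. By Cauchy–Schwarz, the regret before commitment is at most
$$\sqrt{904\,T\cdot J\cdot C\Lambda^5(k^2+d\sqrt k)} .$$
After commitment each round costs at most $\rho$, by (1) below, which adds at most $\sqrt T$. Both $J$ and $\Lambda$ are $O(\log(2dT(U+1)/\delta))$. ∎

### C.2 Proof of Lemma 4.2

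**Prices bound regret.** The function $w_j$ is a norm on the span of $\mathcal K$, and $w_j\le p_{j-1}/30$ on $\mathcal K$. Accuracy of FIT gives $|\langle\hat a^i-a^i,x\rangle|\le w_j(x)$. Hence $x^*$ is feasible in step 2, so $\bar y_j\ge y^*$ and $r\le p_j$. Moreover,
$$\bar y_j-\langle a^0,\bar x_j\rangle\le2w_j(\bar x_j),\qquad\langle a^i,\bar x_j\rangle-\alpha^i\le2w_j(\bar x_j)\quad(i\ge1).\tag{1}$$

**A sequence of targets.** Define
$$\ell_y(x)=\max\Big(\rho,\ y-\langle a^0,x\rangle,\ \max_{i\ge1}\big(\langle a^i,x\rangle-\alpha^i\big)\Big),\qquad\psi(y)=\min_{x\in\mathcal K}\ell_y(x).$$
The function $\ell$ is jointly convex in $(x,y)$ and nondecreasing in $y$. The function $\psi$ is continuous, and $\rho\le\psi\le4$ on $[y^*,3]$.

Set $y_0=3$ and $y_1=2$. While $y_j>y^*$, let $y_{j+1}$ be the smallest $y\in[y^*,y_j]$ with
$$\frac{y_j-y}{y_{j-1}-y_j}\,\psi(y_{j-1})\le2\psi(y).\tag{2}$$
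By continuity, $y_{j+1}<y_j$, and equality holds in (2) unless $y_{j+1}=y^*$. If $y_{j+1}>y^*$, multiplying these equalities gives
$$3>y_j-y_{j+1}=2^j\,\frac{\psi(y_{j+1})\psi(y_j)}{\psi(y_1)\psi(y_0)}\ge\frac{2^j}{16T}.$$
So the sequence reaches $y^*$ at an index no larger than $J$.

**The invariant.** We show that $w_j\le\ell_{y_j}/3$ on $\mathcal K$ in every completed stage $j$. For $j=1$ this holds because $w_1\le1/15$ and $\ell_{y_1}\ge1$.

Suppose it holds at a stage $j$ that does not commit, so that $2w_j(\bar x_j)>\rho$. If $\bar y_j\ge y_j$, then (1) gives
$$\ell_{y_j}(\bar x_j)\le2w_j(\bar x_j)\le\tfrac23\ell_{y_j}(\bar x_j),$$
which is impossible. Hence
$$y_j>\bar y_j\ge y^*.\tag{3}$$
It follows that $p_j\le\ell_{y_j}+2w_j\le2\ell_{y_j}$, and so $w_{j+1}\le\ell_{y_j}/15$.

Let $x'$ minimise $\ell_{y_{j-1}}$, and put $s=(y_j-y_{j+1})/(y_{j-1}-y_j)$. For $x\in\mathcal K$, the point $x''=(x+sx')/(1+s)$ lies in $\mathcal K$. Since $y_j=(y_{j+1}+sy_{j-1})/(1+s)$, joint convexity gives
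$$(1+s)\,\ell_{y_j}(x'')\le\ell_{y_{j+1}}(x)+s\psi(y_{j-1}).$$
Also $\ell_{y_j}(x')\le\psi(y_{j-1})$. The triangle inequality and (2) now give
$$w_{j+1}(x)\le(1+s)w_{j+1}(x'')+s\,w_{j+1}(x')\le\frac{\ell_{y_{j+1}}(x)+2s\psi(y_{j-1})}{15}\le\frac{\ell_{y_{j+1}}(x)}3 .$$
This proves the invariant. By (3), a stage with $y_j=y^*$ must commit. ∎

### C.3 Proof of Lemma 3.1

Fix a trial order $h$ and an index $i$. In $L^2(\nu)$, write $\langle a^i,\cdot\rangle=\bar f+g$ with $\bar f\in\mathcal F_h$ and $g\perp\mathcal F_h$. Let $G=\mathbb E_\nu g^2$, and let $\phi$ be the vector of functions in an orthonormal basis of $\mathcal F_h$. By Fact B.1,
$$\sup_{\mathcal Z}g^2\le2dG,\qquad\sup_{\mathcal Z}\|\phi\|^2\le2h .$$

**Some group sees the residual.** Suppose $G>0$. For a group $z_1,\dots,z_m$, let $\mathbf g=(g(z_l))_l$, $X=\|P\mathbf g\|^2$ and $Y=\|\mathbf g\|^2\ge X$. Then
$$\mathbb EY=mG,\qquad\mathbb EY^2\le(1+2d/m)(mG)^2 .$$
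On the event of Fact B.2, $X\ge Y-\frac2m\|\sum_lg(z_l)\phi(z_l)\|^2$. The summands are independent and centred, so this squared norm has mean at most $2hmG$. Applying Cauchy–Schwarz to $Y$ on the complementary event, we get
$$\mathbb EX\ge mG-4hG-mG\sqrt{3dh\,e^{-\Lambda}}\ge mG/2 .$$

Put $\chi=X/(mG)$. Values of $\chi$ below $1/8$ contribute at most $1/8$ to its mean. So do values above $8(1+2d/m)$, by the second moment bound. Every other value lies in $[q/8,q/4)$ for one of the at most $\Lambda$ scales $q$. Therefore $\sum_qq\,\mathbb P(\chi\ge q/8)\ge1$, and some scale has $\mathbb P(\chi\ge q/8)\ge1/(q\Lambda)$. Except with probability $e^{-\Lambda}$, one of the $q\Lambda^2$ groups at that scale satisfies
$$X\ge qmG/8 .\tag{4}$$

**The test is reliable.** Fix a group. Let $\xi',\xi''$ be the noise in $Y',Y''$, and let $s^2=2\Lambda/n_q$. The statistic equals
$$X+\langle P\mathbf g,\xi'+\xi''\rangle+\langle P\xi',\xi''\rangle .$$
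Apply sub-Gaussian tail bounds to each coordinate of $\xi'$, to the two linear terms, and to the last term conditionally on the first pass. Except with probability $2(m+3)e^{-\Lambda}$, the statistic is within $2s\sqrt X+s^2\sqrt m$ of $X$.

The rejection threshold is $s^2\sqrt m$. So a group with $X=0$ does not reject, and a group with $X\ge16s^2\sqrt m$ does. If $G\ge1/(8d)$, the group in (4) is of the second kind, by the choice of $n_q$.

Consequently, no $h\ge k$ is rejected. Also, any $h$ that is not rejected has $G<1/(8d)$, and hence $\sup|g|\le1/2$.

**The fit is accurate.** Suppose $\sup|g|\le1/2$, and let $n=512h^2\Lambda$. On the event of Fact B.2, the coefficients of the fit differ from those of $\bar f$ by at most
$$\frac2n\Big\|\sum_{l\le n}\phi(z_l)\big(g(z_l)+\xi_l\big)\Big\| .$$
By McDiarmid's inequality, the $g$ part of the sum has norm at most $2\sqrt{nh\Lambda}$, except with probability $e^{-\Lambda}$. Coordinatewise sub-Gaussian bounds give the same estimate for the noise part, except with probability $2he^{-\Lambda}$. The fit is therefore uniformly within $\sqrt{2h}\cdot8\sqrt{h\Lambda/n}=1/2$ of $\bar f$, and within 1 of $\langle a^i,\cdot\rangle$.

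**Summing up.** The total failure probability is at most $\mathrm{poly}(d,U,\Lambda)e^{-\Lambda}\le\delta$ when $C_0$ is large. The test at order $h$ uses $\sum_q2q\Lambda^2mn_q\le C\Lambda^5d\sqrt h$ probes. The procedure stops at some $h\le2k$, which gives the stated count. ∎

## D Lower Bounds

We first derive the results of §5 from Lemma 5.4, and prove that lemma in §§D.2–D.5.

### D.1 From Testing to Regret

**Proof of Lemma 5.1.** For null $a$, every $x\in\mathcal K$ has $\langle a,x\rangle\ge\eta x_1/4$, so $r(x)\ge\eta x_1/4-\eta/32$. For planted $a$, some nonzero vertex is safe, so $r(x)\ge1/2-x_1$.

Let $E=\{\sum_tx_{t,1}\ge T/4\}$. On $E$, a null instance has regret at least $\eta T/32$. Off $E$, a planted instance has regret at least $T/4$. Markov's inequality gives
$$\mathbb P_0(E)\le\frac{32R_{\rm null}}{\eta T}+\delta_0,\qquad\mathbb P_1(E^c)\le\frac{4R_{\rm pl}}T+\delta_0 .$$
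The left sides sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$. ∎

The same proof works with $R_{\rm null}$ and $R_{\rm pl}$ restricted to the supports of the priors.

**Proof of Proposition 5.2 and Corollary 5.3.** Let the $z_j$ be the coordinate vectors of $\mathbb R^{d-1}$, and let $\eta=\frac15\sqrt{(d-1)/T}$. Take $\gamma=0$ under $\mathbb P_0$, and $\gamma=-\eta z_j$ with $j$ uniform under $\mathbb P_1$. By convexity and the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\eta^2}{2(d-1)}\,\mathbb E_0\sum_t\sum_{l\ge2}x_{t,l}^2\le\frac{\eta^2T}{8(d-1)}=\frac1{200}.$$
Pinsker's inequality gives $\mathrm{TV}\le1/20$, and the proposition follows from Lemma 5.1.

For the corollary, take $d-1=\lceil(320R)^2/T\rceil$. Then one of these planted instances has expected regret at least $0.45\,T/4$. Its risks differ from the null ones by at most $\eta/2\le33R/T$. ∎

**Proof of Theorem 5.5.** If $\kappa\ge\log T$, combine Lemmas 5.1 and 5.4, with $\eta T=\frac12\sqrt{\kappa dT}$. Otherwise $k^{1/4}\le c_1^{-1/2}\log^2T$, and Proposition 5.2 suffices because $R_1\le R_k$. ∎

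**Proof of Corollary 5.6.** For $k\le d^{2/3}$ we have $k\le k^{1/4}\sqrt d$, and Theorem 5.5 applies. For larger $k$, the term $k$ dominates. In that case take the unit ball of the first $k$ coordinates, with a vacuous constraint. By [LS20, Thm. 24.2], some objective of squared norm $k^2/(48T)\le1$ forces expected regret at least $k\sqrt T/(16\sqrt3)$. ∎

### D.2 The Construction

Set
$$\epsilon^2=\frac\kappa T,\quad\lambda=\frac{160k}{\eta^2}=\frac{640kT}{\kappa d},\quad M=e^{20\kappa},\quad N=\lceil(C_2dM)^2\rceil,\quad m=\lceil\log N\rceil,\quad\tau=\frac Tm,$$
where $C_2$ is a large absolute constant. Since $\kappa\ge\log T$, we have $m\le C\kappa$. The hypotheses also give $d/k\ge\sqrt k\ge1/c_1$. So, for small $c_1$,
$$\eta\le1/5,\qquad384m^2\le k-1\le d-k,\qquad d-k\ge d/2,\qquad\lambda\le\tau .$$

Draw the $u_j$ uniformly from the unit sphere of $\mathbb R^{k-1}$, and draw $\gamma_j$ from $\pi:=N(0,\epsilon^2I_{d-k})$, all independently. Put $z_j=-\gamma_j/\|\gamma_j\|$.

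**Lemma D.1.** *With positive probability, all of the following hold.*

- *(a) $\eta\le\|\gamma_j\|\le4\eta$ for every $j$.*
- *(b) The empirical measure of the $\gamma_j$ is within $0.1/M$ of $\pi$ on every set $\{Q>0\}$, where $Q$ is a polynomial of degree at most two.*
- *(c) For every $S\subset[N]$ with $|S|\le2m$,*
$$\sum_{i\ne j\in S}\langle u_i,u_j\rangle^2\le\frac{96m^2}{k-1},\qquad\sum_{i\ne j\in S}\langle z_i,z_j\rangle^2\le\frac{96m^2}{d-k}.$$

*Proof.* Since $\eta=\epsilon\sqrt d/2$, Gaussian concentration shows that (a) fails with probability at most $2Ne^{-cd}\le0.1$. By Fact B.3 and Markov's inequality, (b) fails with probability at most $0.1$.

For (c), let $v_1,\dots,v_{2m}$ be independent and uniform on the sphere of $\mathbb R^p$, with $p\ge96m^2$. Put $H_l=\sum_{i<l}v_iv_i^\top$ and $X_l=v_l^\top H_lv_l$. The sum to be bounded is $2\sum_lX_l$.

On the event $E_l=\{2\sum_{i<l}X_i\le1\}$, the Gram matrix of $v_1,\dots,v_{l-1}$ is within Frobenius distance 1 of the identity. Hence $\|H_l\|\le2$ on $E_l$. Let $g$ be a standard Gaussian vector. Jensen's inequality over $\|g\|^2$ gives, on $E_l$,
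$$\mathbb E\big[e^{pX_l/8}\mid v_1,\dots,v_{l-1}\big]\le\mathbb E_g\,e^{g^\top H_lg/8}=\det(I-H_l/4)^{-1/2}\le e^{m/2}.$$
So $X:=\sum_lX_l\mathbf 1_{E_l}$ satisfies $\mathbb P(X\ge48m^2/p)\le e^{-5m^2}$. If $X<48m^2/p\le1/2$, then every $E_l$ holds by induction, and $2\sum_lX_l<96m^2/p$.

There are at most $N^{2m}\le e^{2m^2}$ sets of size $2m$. Each half of (c) therefore fails with probability at most $e^{-3}$. ∎

Fix a realisation satisfying (a)–(c). Let $b\sim N(0,\lambda^{-1}I_{k-1})$, so that $\mathbb P(\|b\|>\eta/4)\le0.1$ by Markov's inequality. Independently of $b$, choose $\gamma$ in one of three ways:

- under $\mathbb P_0$, $\gamma=0$;
- under $\mathbb P_1$, $\gamma$ is uniform on $\{\gamma_1,\dots,\gamma_N\}$;
- under the auxiliary law $\mathbb P_G$, $\gamma\sim\pi$.

By (a), the first two priors satisfy the condition of Lemma 5.1 with $\delta_0=0.1$. We show that both $\mathbb P_0$ and $\mathbb P_1$ are close to $\mathbb P_G$.

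### D.3 The Information Available About $\gamma$

**Reduction to vertex queries.** A *tester* adaptively picks $j_t\in[N]$ and $\omega_t\in[0,1]$ for $t\le n$, subject to $\sum_t\omega_t\le T$. It observes
$$Y_t=\langle b,\bar u_t\rangle+\langle\gamma,\bar z_t\rangle+N(0,1),\qquad\bar u_t=\sqrt{\omega_t}\,u_{j_t},\quad\bar z_t=\sqrt{\omega_t}\,z_{j_t}.$$

Testers can simulate learners. By Carathéodory's theorem, each action is $x=\frac12\sum_l\omega_l(1,u_{j_l},z_{j_l})$, with at most $d+1$ terms and $\sum_l\omega_l\le1$. The corresponding sum $\frac12\sum_l\sqrt{\omega_l}\,Y_l$ is Gaussian with mean $\langle(0,b,\gamma),x\rangle$ and variance at most 1. Adding $\eta x_1/2$ and independent noise reproduces the risk feedback. The law of the reward feedback is known.

It therefore suffices to bound total variation for testers. Padding with queries of weight zero, we take $n=2^L\ge(d+1)T$ with $L\le C\log T$. We condition on the tester's random seed throughout.

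**Integrating out $b$.** Let $V_t=\lambda I+\sum_{s\le t}\bar u_s\bar u_s^\top$ and $h_{ts}=\bar u_t^\top V_{t-1}^{-1}\bar u_s$. Define
$$\tilde Y_t=\frac{Y_t-\sum_{s<t}h_{ts}Y_s}{\sqrt{1+h_{tt}}},\qquad\tilde z_t=\frac{\bar z_t-\sum_{s<t}h_{ts}\bar z_s}{\sqrt{1+h_{tt}}},\qquad W_t=\sum_{s\le t}\tilde z_s\tilde z_s^\top .$$
The vector $\tilde z_t$ is predictable. Given $\gamma$ and the past, $b$ is Gaussian with covariance $V_{t-1}^{-1}$ and mean $V_{t-1}^{-1}\sum_{s<t}\bar u_s(Y_s-\langle\gamma,\bar z_s\rangle)$. Hence
$$\tilde Y_t\mid\gamma,\text{ past}\ \sim\ N(\langle\gamma,\tilde z_t\rangle,1).\tag{5}$$

Adding observation $t$ to a ridge regression raises the minimal loss by the squared prediction error divided by $1+h_{tt}$. So for every vector $v$,
$$v^\top W_tv=\min_{\beta}\ \sum_{s\le t}\big(\langle v,\bar z_s\rangle-\langle\beta,\bar u_s\rangle\big)^2+\lambda\|\beta\|^2 .\tag{6}$$
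Taking $\beta=0$ shows that $\operatorname{tr}W_n\le T$.

**Heavy sampling of a vertex is wasted.** Let $T_j=\sum_t\omega_t\mathbf 1\{j_t=j\}$ and $\nu_j=\min(T_j,\tau)$. The vector $\nu/\tau$ is a convex combination of indicators of sets of size at most $m$. Expanding bilinearly and using Lemma D.1(c),
$$\sum_{i\ne j}\nu_i\nu_j\langle u_i,u_j\rangle^2\le\frac{96T^2}{k-1}\le\frac{\tau^2}4,\qquad\sum_{i\ne j}\nu_i\nu_j\langle z_i,z_j\rangle^2\le\frac{96T^2}{d-k}.\tag{7}$$
For $f\in\mathbb R^N$, define the positive semidefinite quadratic form
$$\mathcal Q(f)=\min_\beta\ \sum_jT_j\big(f_j-\langle\beta,u_j\rangle\big)^2+\lambda\|\beta\|^2 .$$

**Lemma D.2.** *For all nonnegative weights with $\sum_jT_j\le T$, and all $f$, we have $\mathcal Q(f)\le4\sum_j\nu_jf_j^2$.*

*Proof.* The set $S=\{j:T_j>\tau\}$ has fewer than $m$ elements. By Lemma D.1(c), the Gram matrix $\Gamma$ of $(u_j)_{j\in S}$ satisfies $\Gamma\succeq I/2$.

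Take $\beta=\sum_{i\in S}(\Gamma^{-1}f_S)_i\,u_i$. It fits $f$ exactly on $S$, and $\|\beta\|^2\le2\|f_S\|^2$. By Cauchy–Schwarz and (7),
$$\sum_{j\notin S}T_j\langle\beta,u_j\rangle^2\le4\|f_S\|^2\sum_{j\notin S}\sum_{i\in S}\nu_j\langle u_i,u_j\rangle^2\le\tau\|f_S\|^2 .$$
Thus $\mathcal Q(f)\le2\sum_{j\notin S}\nu_jf_j^2+(2\tau+2\lambda)\|f_S\|^2$. Since $\lambda\le\tau$, the claim follows. ∎

Together with (6), this gives
$$W_n\preceq4\sum_j\nu_jz_jz_j^\top .\tag{8}$$

For a queried vertex $j$, let $s_j$ be the time of its first query. Define
$$A_j=z_j^\top W_{s_j-1}z_j,\qquad B_j=z_j^\top W_nz_j .$$
Apply Lemma D.2 to the weights at time $s_j-1$, when vertex $j$ has weight zero. This gives
$$A_j\le4\sum_{i\ne j}\nu_i\langle z_i,z_j\rangle^2 .$$
To bound $B_j$, write $(\langle z_i,z_j\rangle)_i$ as $(\langle u_i,u_j\rangle)_i$ plus a remainder. The first vector has $\mathcal Q\le\lambda$, by the choice $\beta=u_j$. The remainder vanishes at $i=j$. Therefore
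$$B_j\le2\lambda+8\sum_{i\ne j}\nu_i\big(\langle z_i,z_j\rangle-\langle u_i,u_j\rangle\big)^2 .$$
Now use (7), $d\ge k^{3/2}$ and $\kappa\le\sqrt k$. On every sample path,
$$\epsilon^4\sum_j\nu_jA_j\le\frac{C\kappa^2}d,\qquad\epsilon^4\sum_j\nu_jB_j\le C\Big(\frac{\kappa k}d+\frac{\kappa^2}k\Big)\le\frac{C\kappa}{\sqrt k}.\tag{9}$$

### D.4 The Law $\mathbb P_G$ Is Close to $\mathbb P_0$

By (5), under $\mathbb P_G$ the posterior of $\gamma$ at time $t$ is $N(\mu_t,\Sigma_t)$, where $\Sigma_t=(\epsilon^{-2}I+W_t)^{-1}$. The increment $\mu_t-\mu_{t-1}$ is conditionally $N(0,\Sigma_{t-1}-\Sigma_t)$, and
$$\Sigma_0-\Sigma_t\preceq\epsilon^4W_t .\tag{10}$$
Let $q_t=\tilde z_t^\top\Sigma_{t-1}\tilde z_t\le\epsilon^2\|\tilde z_t\|^2$. Given the past, $\tilde Y_t$ is $N(\langle\mu_{t-1},\tilde z_t\rangle,1+q_t)$ under $\mathbb P_G$ and $N(0,1)$ under $\mathbb P_0$. The chain rule gives
$$\mathrm{KL}(\mathbb P_G\|\mathbb P_0)\le\frac12\mathbb E_G\sum_t\langle\mu_{t-1},\tilde z_t\rangle^2+\frac14\mathbb E_G\sum_tq_t^2 .\tag{11}$$

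**The second sum.** By (8) and (9),
$$\sum_tq_t^2\le\epsilon^4\operatorname{tr}(W_n^2)\le4\epsilon^4\sum_j\nu_jB_j\le C\kappa/\sqrt k .$$

**The first sum.** For a dyadic interval $D\subset[n]$, let $\Delta_D=\sum_{t\in D}(\mu_t-\mu_{t-1})$. There are fewer than $2n$ such intervals, arranged in $L+1$ levels. Each $\mu_{t-1}$ is a sum of at most $L$ of the $\Delta_D$. By Cauchy–Schwarz and (8),
$$\sum_t\langle\mu_{t-1},\tilde z_t\rangle^2\le L\sum_D\Delta_D^\top W_n\Delta_D\le4L\sum_j\nu_j\sum_D\langle\Delta_D,z_j\rangle^2 .\tag{12}$$

We split $\langle\Delta_D,z_j\rangle$ at the first query of $j$. It equals $M^-_{D,j}+M^+_{D,s_j}$, where
$$M^-_{D,j}=\sum_{t\in D,\ t<s_j}\langle\mu_t-\mu_{t-1},z_j\rangle,\qquad M^+_{D,s}=\sum_{t\in D,\ t\ge s}\langle\mu_t-\mu_{t-1},z_{j_s}\rangle .$$
Here $s_j=\infty$ if $j$ is never queried. Both are martingale sums with predictable coefficients and predictable variation at most $\epsilon^2$.

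The first family has at most $2nN$ members. The second is indexed by times instead of vertices, so it has at most $2n^2$.Let $\Xi^-$ and $\Xi^+$ be the maxima in Fact B.4 for the two families. Then
$$\mathbb E_G\Xi^-\le C(\kappa+L),\qquad\mathbb E_G\Xi^+\le CL .$$
By (10), within one dyadic level the variations of $M^-_{D,j}$ sum to at most $\epsilon^4A_j$. Those of $M^+_{D,s_j}$ sum to at most $\epsilon^4B_j$. Hence
$$\sum_D\langle\Delta_D,z_j\rangle^2\le2(L+1)\,\epsilon^4\big(\Xi^-A_j+\Xi^+B_j\big)+\frac{4\epsilon^2}n\big(\Xi^-+\Xi^+\big).$$
Insert this into (12). Use the pathwise bounds (9), together with $\epsilon^2\sum_j\nu_j/n\le\kappa/n\le\kappa^2/d$. This gives
$$\mathbb E_G\sum_t\langle\mu_{t-1},\tilde z_t\rangle^2\le CL^2\Big((\kappa+L)\frac{\kappa^2}d+L\frac\kappa{\sqrt k}\Big)\le CL^3\frac\kappa{\sqrt k},$$
where the last step again uses $d\ge k^{3/2}$ and $\kappa\le\sqrt k$.

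By (11), $\mathrm{KL}(\mathbb P_G\|\mathbb P_0)\le Cc_1$, with $C$ independent of $c_1$. For small $c_1$, Pinsker's inequality yields
$$\mathrm{TV}(\mathbb P_G,\mathbb P_0)\le0.3 .\tag{13}$$

### D.5 The Law $\mathbb P_G$ Is Close to $\mathbb P_1$

Let $f$ be the density of the final $\mathbb P_G$-posterior of $\gamma$ with respect to $\pi$. By Bayes' rule,
$$\frac{d\mathbb P_1}{d\mathbb P_G}=\frac1N\sum_jf(\gamma_j).$$
By (5), $\log f$ is a polynomial of degree at most two, whatever the history. So Lemma D.1(b) applies to every set $\{f>s\}$. Integrating over $s\in(0,M)$ gives
$$\frac1N\sum_jf(\gamma_j)\ge\int\min(f,M)\,d\pi-0.1\ge0.9-\int f\,\mathbf 1\{f>M\}\,d\pi .$$
Therefore
$$\mathrm{TV}(\mathbb P_G,\mathbb P_1)=\mathbb E_G\Big(1-\frac{d\mathbb P_1}{d\mathbb P_G}\Big)_+\le0.1+\mathbb P_G\big(f(\gamma)>M\big),$$
where the last probability is over $\gamma$ and the history jointly.

The mean of $\log f(\gamma)$ is the mutual information between $\gamma$ and the history. It equals
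$$\frac12\mathbb E_G\sum_t\log(1+q_t)\le\frac{\epsilon^2}2\,\mathbb E_G\operatorname{tr}W_n\le\frac\kappa2 .$$
The negative part of $\log f(\gamma)$ has mean at most $1/e$, because $-x\log x\le1/e$. Markov's inequality now gives
$$\mathbb P_G\big(f(\gamma)>M\big)\le\frac{\kappa/2+1}{20\kappa}\le0.1 .$$
Thus $\mathrm{TV}(\mathbb P_G,\mathbb P_1)\le0.2$. Together with (13), this gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ and proves Lemma 5.4. ∎
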